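# Distinguishing Features for Voting Rules: The Dimension Is Half the Decision Tree Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many features the Distinguishing Feature (DF) model of Parhi & Rajkumar (2023) needs to get the winner of every pair right when preferences arise from voting. Suppose $k$ voters rank the items, and each pair is decided by applying a fixed odd Boolean function $f$ to the $k$ votes on that pair. We show that the number of features needed, in the worst case over all finite item sets and rankings, is exactly half the number of leaves of the smallest decision tree for $f$. The lower bound holds for arbitrary embeddings. For the majority of an odd number $k$ of voters, the answer is $\binom{k}{(k+1)/2}$. The proof uses a very large number of items, but we also give explicit majority tournaments on $2^{O(k)}$ items that need $2^{\Omega(k)}$ features. Finally, we show that the one dimensional Blade-Chest model and the three dimensional noisy Majority Vote model have $n$-item instances that need $(\log n)^{2-o(1)}$ features.

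## 1. Introduction

We study the number of features needed to represent intransitive preferences. In the DF model each item is a point of $\mathbb R^d$, and a comparison is decided by the coordinate in which the two items differ most. Parhi & Rajkumar (2023) prove that cycles require $d\ge3$, that $d=3$ allows cycles of any length, and that a certain tournament on 8 nodes is forbidden for $d=3$. They ask which tournaments the model can represent.

These results leave open whether a few features are enough for the usual sources of intransitivity. The oldest such source is voting. Several voters, or criteria, each rank the items, and a rule combines their verdicts on each pair. Since DF features are implicit, a learner may choose them as arbitrary functions of the items, with full knowledge of all the rankings. One might hope that this freedom keeps the dimension small. We show that in the worst case it gains nothing over writing the rule as a decision tree and spending one feature on each winning leaf.

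**Main Contributions:** For every pairwise voting rule $f$, as defined in Section 3, we prove that the worst case dimension is exactly $L(f)/2$. Here $L(f)$ is the least number of leaves of a decision tree for $f$. For example, majorities of $3,5,7,9$ voters need exactly $3,10,35,126$ features. The lower bound comes from a structure theorem: every generic DF embedding of a large enough grid acts as a decision tree on some subgrid, for pairs that differ in all coordinates.

That argument uses Ramsey's theorem. We therefore also show that the exponential cost of majority appears at moderate sizes. For infinitely many $n$, we give an explicit election with $O(\log n)$ voters and $n$ items that needs $\Omega(n^{0.18})$ features.

Lastly, we consider two baselines from the experiments of Parhi & Rajkumar: Blade-Chest and Majority Vote. With three real parameters per item, each can require $\Omega\big((\log n)^2/(\log\log n)^4\big)$ DF features. All our results concern representing the winner of every pair.

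## 2. Related Work

**Prior work on representing tournaments:** Bachmeier et al. (2019) study tournaments induced by few voters, and Rajkumar et al. (2022) study low rank representations. The closest work to ours is Pálvölgyi & Gyárfás (2014). They split the arcs of any tournament defined pairwise from $k$ rankings into $2^{k-1}$ transitive relations. The arcs decided by one DF feature also form a transitive relation, and this is the property behind the 8 node example of Parhi & Rajkumar. We show in Section 5 that counting transitive relations does not determine the DF dimension. A qualitative gap between relations defined by linear and by polynomial inequalities is known from Basit et al. (2021). Theorem 5.6 quantifies such a gap for the DF model.

**Prior work on the tools used here:** Encoding a lexicographic procedure by rapidly decreasing weights is standard (see Martignon & Hoffrage, 2002). Our main lower bound combines three known ideas:

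- the product Ramsey theorem (Graham et al., 1990);
- a dictatorship argument in the style of Arrow's theorem (Wilson, 1972), closely related to the lexicographic Ramsey theorem of Fishburn & Graham (1993);
- the existence of a spanning connected colour in an edge colouring with no rainbow triangle (Gallai, 1967; Gyárfás & Simonyi, 2004).

Theorem 5.5 uses prices to balance a partition, as in Aurenhammer et al. (1998), together with the rectangle method of communication complexity. Theorem 5.6 applies the Chebyshev construction of threshold polynomials (see Klivans & Servedio, 2004) to matrices of Hatami et al. (2020).

## 3. Problem Setting and Preliminaries

Let $V$ be a set of $n$ items. In a tournament $\mathbf T$ on $V$, we write $x\succ y$ when $x$ beats $y$. A probabilistic model defines a tournament by $x\succ y\iff P_{xy}>1/2$, provided no pair has probability exactly $1/2$.

**Voting Rules:** A *profile* consists of $k$ bijections $\rho_1,\dots,\rho_k:V\to[n]$, where a larger value is better. The *pattern* of a pair $x\ne y$ is the vector $\sigma(x,y)\in\{\pm1\}^k$ given by
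$$\sigma_i(x,y)=\operatorname{sign}(\rho_i(x)-\rho_i(y)).$$
A *pairwise voting rule* is a function $f:\{\pm1\}^k\to\{\pm1\}$ with $f(-\sigma)=-f(\sigma)$. Together with a profile, it defines an *$f$-tournament*, in which $x\succ y$ if and only if $f(\sigma(x,y))=1$. Majority, weighted majority without ties, and multi-tier elections are examples. We do not assume that $f$ is monotone.

**Decision Tree Size:** A decision tree queries one coordinate of $\sigma$ at each internal node and gives an output at each leaf. We denote by $L(f)$ the least number of leaves of a tree that computes $f$.

**Baseline Models:** In the Blade-Chest (inner) model of dimension $m$ (Chen & Joachims, 2016), each item has two vectors in $\mathbb R^m$ and a real score. Item $x$ beats $y$ when
$$\langle \mathrm{chest}_x,\mathrm{blade}_y\rangle-\langle \mathrm{blade}_x,\mathrm{chest}_y\rangle+\mathrm{score}_x-\mathrm{score}_y>0 .$$
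We use the Majority Vote model (Makhijani & Ugander, 2019) in three dimensions with Gaussian noise. Item $x$ has a vector $\mu_x\in\mathbb R^3$. Three independent votes are cast, and vote $l$ favours $x$ over $y$ with probability $\Phi(\mu_{xl}-\mu_{yl})$, where $\Phi$ is the standard normal distribution function. Then $P_{xy}$ is the probability that $x$ gets at least two votes.

## 4. Distinguishing Feature (DF) Dimension

A DF embedding assigns distinct vectors $\mathbf e_x\in\mathbb R^d$ to the items. Item $x$ beats $y$ when $e_{xj}>e_{yj}$ for the index $j$ that maximizes $|e_{xj}-e_{yj}|$. Ties go to the smallest index. Some fixed convention is needed: if ties could be resolved separately for each pair, points of the form $(t,-t)$ would realize every tournament.

Let $\dim(\mathbf T)$ be the least $d\ge 1$ for which some embedding realizes $\mathbf T$. Deleting items cannot increase it. For a rule $f$, let
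$$\dim(f)=\sup\{\dim(\mathbf T):\mathbf T\text{ is a finite } f\text{-tournament}\}.$$

It is convenient to work with the $2d$ *signed features* $s\in\{\pm1,\dots,\pm d\}$. Put
$$g_s(x)=\operatorname{sign}(s)\,e_{x,|s|},\qquad \Delta_s(x,y)=g_s(x)-g_s(y).$$
An embedding is *generic* if the $2d$ numbers $\Delta_s(x,y)$ are distinct for every $x\ne y$. The maximizing $s$ is then the *top signed feature* of $(x,y)$, and $x\succ y$ exactly when this $s$ is positive.

**Remark:** Every embedding can be made generic without changing its tournament. First multiply feature $j$ by $1-j\eta$ for a small $\eta>0$, which makes each distinguishing feature a strict maximizer. Then apply a sufficiently small generic perturbation.

## 5. Theoretical Aspects of the DF Dimension

All proofs are in the Appendix. We start with the construction that turns out to be optimal.

**Proposition 5.1.** *For every pairwise voting rule $f$, the number $L(f)$ is even, and every $f$-tournament has a DF embedding with $L(f)/2$ features, each linear in the ranks.*

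The next result shows that decision trees appear in every generic embedding of a large grid. Call $x,y\in[N]^k$ *apart* if they differ in every coordinate, and let their pattern be $(\operatorname{sign}(x_i-y_i))_{i\le k}$.

**Theorem 5.2.** *For all $k$ and $d$ there is an $N$ with the following property. For every generic embedding of $[N]^k$ in $\mathbb R^d$, there are three-element sets $A_1,\dots,A_k\subseteq[N]$ and a decision tree with at most $2d$ leaves that computes the top signed feature of every apart pair in $A_1\times\dots\times A_k$ from its pattern.*

Together these give our main result.

**Theorem 5.3.** *For every pairwise voting rule $f$,*
$$\dim(f)=\frac{L(f)}2 .$$
*Moreover, if $f$ is fixed and the $k$ rankings are independent and uniformly random, then the $f$-tournament has dimension exactly $L(f)/2$ with probability tending to $1$ as $n\to\infty$.*

**Corollary 5.4.** *Let $k$ be odd. The DF model with $d$ features realizes all majority tournaments of $k$ voters if and only if $d\ge\binom{k}{(k+1)/2}$.*

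**Remark:** For $k=d=3$ the two classes of tournaments coincide. If $z_1\ge z_2\ge z_3$, the median of the three pairwise sums is $z_1+z_3$. So a generic DF tournament with $d=3$ is the majority of the three rankings by $e_{x1}+e_{x2}$, $e_{x1}+e_{x3}$ and $e_{x2}+e_{x3}$. All tournaments with at most 7 nodes are majorities of three voters (see Bachmeier et al., 2019). Hence the 8 node example of Parhi & Rajkumar is as small as possible.

**Remark:** Counting transitive relations cannot prove Theorem 5.3. Consider the four-voter rule that follows voter 4 unless voters 1, 2, 3 are unanimous, in which case it opposes voter 4. Its winning patterns split into five subcubes:
$$({+},{-},*,{+}),\quad(*,{+},{-},{+}),\quad({-},*,{+},{+}),\quad({+},{+},{+},{-}),\quad({-},{-},{-},{-}).$$
Each subcube defines a transitive relation, so five such relations always suffice. However, whichever voter a tree queries first, each branch needs six leaves. The dimension is therefore $6$.

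The $N$ given by our proof of Theorem 5.2 is enormous. For majority, a much smaller instance already forces exponentially many features.

**Theorem 5.5.** *For every odd $m$ there is an explicit majority tournament $\mathbf T$ with $3m$ voters and $n=2^{m+1}$ items such that $\dim(\mathbf T)\ge e^{m/8}/3=\Omega(n^{0.18})$.*

By Corollary 5.4, three features suffice for three noiseless voters. With noise, no fixed number of features suffices, even if we only ask for the likelier winner of each pair.

**Theorem 5.6.** *There is a $c>0$ such that, for all large $n$, both the one dimensional Blade-Chest model and the three dimensional Majority Vote model define $n$-item tournaments $\mathbf T$ with*
$$\dim(\mathbf T)\ge c\,\frac{(\log n)^2}{(\log\log n)^4}.$$

**Remark:** In the other direction, every DF tournament of dimension $d$ is a Blade-Chest tournament of dimension $d$. Start from a generic embedding, and take zero scores, $\mathrm{chest}_x=(\exp(te_{xj}))_j$ and $\mathrm{blade}_x=(\exp(-te_{xj}))_j$. The Blade-Chest expression becomes $2\sum_j\sinh(t(e_{xj}-e_{yj}))$. For large $t$, the distinguishing feature determines its sign.

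## 6. Conclusion

We determined the worst case DF dimension of every pairwise voting rule. It is half the decision tree size of the rule, so arbitrary embeddings do no better in the worst case than linear functions of the ranks. We also showed that two low dimensional baselines have unbounded DF dimension.

We do not know how many items are needed before the value $L(f)/2$ is reached, and we do not claim that Theorems 5.5 and 5.6 are tight. In particular, it would be interesting to know whether a Blade-Chest model of fixed dimension can require $n^{\Omega(1)}$ features.

## A. Appendix

### Proof of Proposition 5.1

*Proof.* The *mirror* of a decision tree is obtained by negating all answers and all outputs. Since $f$ is odd, the mirror of a tree for $f$ also computes $f$.

Take an optimal tree. It has a root query, because $f$ is not constant. Keep the smaller subtree of the root, and replace the other subtree by the mirror of the one we kept. The result still computes $f$ and is still optimal. Its leaves come in mirror pairs $\ell,\bar\ell$ with opposite outputs. In particular $L(f)$ is even.

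Let $\lambda=1/(2n)$. If the path to a leaf $\ell$ queries voters $i_1,\dots,i_h$ and receives answers $a_1,\dots,a_h\in\{\pm1\}$, define
$$g_\ell(x)=\sum_{t=1}^h\lambda^t a_t\,\rho_{i_t}(x).$$
Use as features the $L(f)/2$ functions $g_\ell$ whose leaves output $+1$. Since $g_{\bar\ell}=-g_\ell$, the signed features correspond to all the leaves. The positive ones correspond to the leaves with output $+1$.

Fix $x\ne y$. Let $\ell$ be the leaf reached by $\sigma(x,y)$, and let $\ell'$ be any other leaf. Suppose their paths separate at query $t$. In $\Delta_\ell(x,y)-\Delta_{\ell'}(x,y)$ the earlier terms cancel, and the $t$-th term contributes $2\lambda^t|\rho_{i_t}(x)-\rho_{i_t}(y)|$. Hence
$$\Delta_\ell(x,y)-\Delta_{\ell'}(x,y)\ \ge\ 2\lambda^t-2(n-1)\sum_{u>t}\lambda^u\ =\ 2\lambda^t\Big(1-\frac{n-1}{2n-1}\Big)>0 .$$
So $\ell$ is the unique maximizer. The embedding therefore has $x\succ y$ exactly when $f(\sigma(x,y))=1$. □

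### Proof of Theorem 5.2

We use the following case of the product Ramsey theorem (Graham et al., 1990, Section 5.1). A *box* is a product of $k$ two-element subsets of $[N]$. For all $k$ and $C$ there is an $N$ such that, for every colouring of the boxes with $C$ colours, there are three-element sets $A_1,\dots,A_k$ for which all boxes contained in $A_1\times\dots\times A_k$ have the same colour.

*Proof.* **Step 1: The order of the signed features depends only on the pattern.**

For each box and each $\sigma\in\{\pm1\}^k$, exactly one ordered pair $(x,y)$ of opposite corners has pattern $\sigma$. Colour the box by recording, for every $\sigma$, the order in which the numbers $\Delta_s(x,y)$ place the signed features. This uses at most $((2d)!)^{2^k}$ colours.

Let $G=A_1\times\dots\times A_k$ be given by the product Ramsey theorem. Every apart pair in $G$ is a pair of opposite corners of a box in $G$. So for each $\sigma$ there is a linear order $>_\sigma$ on the signed features such that, for all apart $x,y\in G$ with pattern $\sigma$,
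$$\Delta_s(x,y)>\Delta_t(x,y)\iff s>_\sigma t .$$
It remains to compute the maximum of $>_\sigma$ by a decision tree with at most $2d$ leaves.

**Step 2: One coordinate decides between any two signed features.**

Fix $s\ne t$. Let $W=\{\sigma:s>_\sigma t\}$ and $h=g_s-g_t$. For apart $x,y\in G$, we have $h(x)>h(y)$ if and only if their pattern is in $W$. Swapping $x$ and $y$ shows that $W$ contains exactly one of $\sigma$ and $-\sigma$. Thus $|W|=2^{k-1}$.

Suppose that $\sigma,\tau\in W$, and that $\omega\in\{\pm1\}^k$ satisfies $\omega_i=\sigma_i$ whenever $\sigma_i=\tau_i$. We claim that $\omega\in W$. As $(x_i,y_i,z_i)$ ranges over the six orderings of $A_i$, the triple
$$\big(\operatorname{sign}(x_i-y_i),\ \operatorname{sign}(y_i-z_i),\ \operatorname{sign}(x_i-z_i)\big)$$
takes every value except $(+,+,-)$ and $(-,-,+)$. We can therefore choose pairwise apart $x,y,z\in G$ such that $(x,y)$, $(y,z)$ and $(x,z)$ have patterns $\sigma$, $\tau$ and $\omega$. Then $h(x)>h(y)>h(z)$, which proves the claim.

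By the claim, if coordinate $i$ is not constant on $W$, then flipping coordinate $i$ of any member of $W$ gives another member. So $W$ is a subcube. As $|W|=2^{k-1}$, exactly one coordinate is constant on it. Call this coordinate $i(s,t)$. One of its two values gives $s>_\sigma t$, and the other gives $t>_\sigma s$.

**Step 3: These coordinates form a decision tree.**

Colour each edge $st$ of the complete graph on the signed features by $i(s,t)$. No triangle $s,t,u$ has three different colours. Otherwise we could set those three coordinates independently to get $s>_\sigma t>_\sigma u>_\sigma s$.

For a subcube $K\subseteq\{\pm1\}^k$, let $R_K$ be the set of signed features that are the maximum of $>_\sigma$ for some $\sigma\in K$. We prove by induction on $|R_K|$ that, on $K$, this maximum is computed by a tree with $|R_K|$ leaves. The case $|R_K|=1$ is immediate, so assume $|R_K|\ge2$.

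Let $Q\subseteq R_K$ be a largest set that is connected by its edges of a single colour, and call that colour $i$. Then $|Q|\ge2$. We claim that $Q=R_K$.

Suppose $v\in R_K\setminus Q$. By maximality, no edge from $v$ to $Q$ has colour $i$. If $qq'$ is an edge of colour $i$ in $Q$, then $vq$ and $vq'$ have the same colour, since the triangle $vqq'$ has at most two colours. By connectivity, all edges from $v$ to $Q$ have one colour. That colour connects $Q\cup\{v\}$, contradicting maximality.

Thus every $s\in R_K$ has some $t\in R_K$ with $i(s,t)=i$. Consequently, each $s\in R_K$ can be the maximum for only one value of $\sigma_i$. The coordinate $i$ is not fixed in $K$, since both $s$ and $t$ are maxima somewhere in $K$.

Query $\sigma_i$, splitting $K$ into halves $K^+$ and $K^-$. The sets $R_{K^+}$ and $R_{K^-}$ are nonempty and partition $R_K$. By induction, we obtain a tree with $|R_{K^+}|+|R_{K^-}|=|R_K|$ leaves. Taking $K=\{\pm1\}^k$ gives at most $2d$ leaves. □

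### Proof of Theorem 5.3

*Proof.* The upper bound is Proposition 5.1, and the theorem is immediate if $L(f)=2$. Otherwise let $d=L(f)/2-1$, and take $N$ from Theorem 5.2. Let the items be $[N]^k$, and let voter $i$ rank them by coordinate $i$, breaking ties arbitrarily. On apart pairs, the pattern of the voters equals the pattern of the coordinates.

Suppose this $f$-tournament has dimension at most $d$. After padding with zero features and perturbing, it has a generic embedding in $\mathbb R^d$. Take the tree from Theorem 5.2, and replace each output $s$ by $\operatorname{sign}(s)$. Every pattern occurs among the apart pairs of the subgrid, so the new tree computes $f$. It has at most $2d<L(f)$ leaves, a contradiction.

For the random statement, let $n_0=N^k$, and choose $\lfloor n/n_0\rfloor$ disjoint blocks of $n_0$ items. The profiles induced on the blocks are independent. Each is a copy of the profile above with probability at least $(n_0!)^{-k}$. So some block is a copy with probability tending to $1$. □

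### Proof of Corollary 5.4

*Proof.* Write $k=2m-1$. Query the voters in order until one side has $m$ votes. This tree has
$$2\sum_{j=0}^{m-1}\binom{m-1+j}{j}=2\binom{k}{m}$$
leaves.

Conversely, on a pattern with exactly $m$ positive votes, any correct tree must query all $m$ of them. So two different patterns of this kind cannot reach the same leaf. The same holds for patterns with exactly $m$ negative votes, whose leaves have the opposite output. Thus $L(f)=2\binom km$, and Theorem 5.3 applies. □

### Proof of Theorem 5.5

*Proof.* **The election.** The items form two disjoint copies $A$ and $B$ of $\{\pm1\}^m$. For each coordinate $j$, split them into $A^\pm$ and $B^\pm$ according to that coordinate. Add three voters with the following block orders, best first and arbitrary within blocks:
$$A^+\,B^+\,A^-\,B^-,\qquad A^-\,B^-\,A^+\,B^+,\qquad B\,A .$$
Their net vote for $x\in A$ over $y\in B$ is $x_jy_j$. Hence $x\succ y$ if and only if $\langle x,y\rangle>0$.

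Take a generic embedding of this tournament with $r=2d$ signed features. We may assume $r\le2^m$, since otherwise the bound holds already.

**Two large sets decided by one feature.** Fix integers $n_s\ge\lfloor 2^m/r\rfloor$ with sum $2^m$. Among the maps $\alpha$ that send exactly $n_s$ items of $A$ to each signed feature $s$, choose one that maximizes $\sum_x g_{\alpha(x)}(x)$. This is a transportation problem. Its integrality and linear programming duality give prices $w_s$ such that, for all $x\in A$ and all $t$,
$$g_{\alpha(x)}(x)-w_{\alpha(x)}\ge g_t(x)-w_t .$$

Assign each $y\in B$ to a signed feature $s$ that maximizes $w_s-g_s(y)$. Some $s$ receives a set $Y$ of at least $2^m/r$ items. Let $X=\alpha^{-1}(s)$, so that $|X|\ge2^m/(2r)$. For $x\in X$ and $y\in Y$, adding the two inequalities gives $\Delta_s(x,y)\ge\Delta_t(x,y)$ for every $t$. Thus $\langle x,y\rangle$ has constant sign on $X\times Y$.

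**Such sets must be small.** Replacing $Y$ by $-Y$ if necessary, all Hamming distances between $X$ and $Y$ exceed $m/2$. Let $D$ be the distance from a uniformly random point of the cube to $X$, and let $a=\mathbb E D$. Note that $a\le m/2$.

The bounded differences inequality (McDiarmid, 1989) bounds each of $\Pr(D-a\ge u)$ and $\Pr(D-a\le-u)$ by $e^{-2u^2/m}$ for $u\ge0$. Therefore
$$\frac1{2r^2}\le\Pr(D=0)\,\Pr(D\ge m/2)\le\exp\Big(-\frac{2a^2+2(m/2-a)^2}{m}\Big)\le e^{-m/4}.$$
This gives $d\ge e^{m/8}/(2\sqrt2)\ge e^{m/8}/3$. Finally, $1/(8\ln2)>0.18$. □

### Proof of Theorem 5.6

The discrepancy of a sign matrix $M$ is
$$\operatorname{disc}(M)=\min_\pi\max_{u,v}\Big|\sum_{x,y}\pi_{xy}M_{xy}u_xv_y\Big|,$$
where $\pi$ ranges over probability distributions on the entries and $u,v$ over $\pm1$ vectors. This is within a factor of 4 of the usual definition by rectangles.

We use the following theorem of Hatami et al. (2020). There is a $\gamma>0$ such that, for all large $N$, some $N\times N$ sign matrix of the form $M_{xy}=\operatorname{sign}\langle p_x,q_y\rangle$, with $p_x,q_y\in\mathbb R^3$, has $\operatorname{disc}(M)\le N^{-\gamma}$. (Rows and columns can be repeated to obtain every large size.)

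*Proof.* Take this matrix with $N=\lfloor n/2\rfloor$. Perturb the vectors so that $p_{x3}\neq0$ and $q_{y2}\ne0$, and divide each vector by that coordinate. This negates some rows and columns, which preserves the discrepancy. So we may assume
$$M_{xy}=\operatorname{sign}(a_xc_y+b_x-h_y).\tag{1}$$
The rows and the columns will be distinct items. We first realize $M$ as the row-against-column outcomes in each model. In both cases, we then add one item if $n$ is odd, and perturb the parameters slightly to remove ties among the other pairs.

**Blade-Chest.** Give row $x$ chest $a_x$, blade $0$ and score $b_x$. Give column $y$ chest $0$, blade $c_y$ and score $h_y$. This gives (1).

**Majority Vote.** Let $z=\mu_x-\mu_y$ and $\theta_l=2\Phi(z_l)-1$. The majority of three votes $v_l\in\{\pm1\}$ equals $(v_1+v_2+v_3-v_1v_2v_3)/2$. Taking expectations, $P_{xy}-1/2$ has the sign of
$$\theta_1+\theta_2+\theta_3-\theta_1\theta_2\theta_3 .$$
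Fix $z_2=t$, where $t$ is chosen so that $\theta_2=1/2$. The sign is then that of $\theta_3+(2\theta_1+1)/(2-\theta_1)$.

For $0<\theta_1<1/3$, this is the sign of $z_3-\psi(z_1)$ for a smooth function $\psi$. As $\theta_1\to1/3$ we have $\psi\to-\infty$ while $z_1$ stays bounded, so $\psi$ is not affine. Choose $u$ in its domain with $\kappa=\psi''(u)\ne0$. Put $\alpha_x=a_x/\kappa$ and
$$\mu_x=\Big(u+\varepsilon\alpha_x,\ \ t,\ \ \psi(u)+\varepsilon\psi'(u)\alpha_x+\varepsilon^2\big(b_x+\tfrac\kappa2\alpha_x^2\big)\Big),$$
$$\mu_y=\Big(\varepsilon c_y,\ \ 0,\ \ \varepsilon\psi'(u)c_y+\varepsilon^2\big(h_y-\tfrac\kappa2c_y^2\big)\Big).$$
Taylor's theorem gives
$$z_3-\psi(z_1)=\varepsilon^2(a_xc_y+b_x-h_y)+O(\varepsilon^3).$$
For small $\varepsilon>0$, this realizes (1).

**A norm.** For a real matrix $F$, let $\nu(F)$ be the least value of $\sum_j|\beta_j|$ over decompositions $F=\sum_j\beta_ju_jv_j^{\mathsf T}$ with $\pm1$ vectors $u_j,v_j$. This is a norm, and it is submultiplicative under entrywise products. Averaging against a distribution that attains the discrepancy shows that
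$$M_{xy}F_{xy}\ge1\ \text{ for all }x,y\quad\Longrightarrow\quad\nu(F)\ge N^\gamma.\tag{2}$$

An equality matrix $\mathbb I(\xi(x)=\zeta(y))$ has norm at most $1$. Indeed, it is the expectation of $\chi(\xi(x))\chi(\zeta(y))$ over a uniformly random sign function $\chi$.

A comparison matrix $\mathbb I(\xi(x)>\zeta(y))$ has norm at most $B=\lceil\log_2 2N\rceil$. To see this, replace the values by their $B$-bit ranks, and split according to the first differing bit. Each of the $B$ terms is an equality matrix of prefixes, with unmatched dummy labels for the rows and columns that have the wrong bit.

**The lower bound.** Take a generic DF embedding with $r=2d$ signed features that realizes $M$. Let $R_s(x,y)$ count the signed features $t$ with $\Delta_t(x,y)>\Delta_s(x,y)$. This inequality says that $(g_t-g_s)(x)>(g_t-g_s)(y)$, so $R_s$ is a sum of $r-1$ comparison matrices. Hence
$$Z_s=1+\frac{2(1-R_s)}{r}$$
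has $\nu(Z_s)\le4B$. Its entries equal $1+2/r$ where $s$ is the top signed feature, and lie in $[-1,1]$ elsewhere.

Let $T_\ell$ be the Chebyshev polynomial of degree $\ell=\lceil\sqrt r\ln(2r)\rceil$. It satisfies $|T_\ell|\le1$ on $[-1,1]$, and
$$T_\ell(1+2/r)\ge\tfrac12(1+2/\sqrt r)^\ell\ge\tfrac12e^{\ell/\sqrt r}\ge r .$$
Define $F=\sum_s\operatorname{sign}(s)\,T_\ell(Z_s)$, with $T_\ell$ applied entrywise. In each entry, the top signed feature contributes at least $r$ in the direction of $M_{xy}$. The others contribute at most $r-1$ in absolute value. So $M_{xy}F_{xy}\ge1$.

The recurrence $T_{j+1}(Z)=2Z\,T_j(Z)-T_{j-1}(Z)$ gives $\nu(T_\ell(Z_s))\le(12B)^\ell$. By (2),
$$N^\gamma\le r\,(12B)^{\lceil\sqrt r\ln(2r)\rceil}.$$
If $r>(\log N)^2$, we are done. Otherwise, taking logarithms gives $\sqrt r\,(\log\log N)^2=\Omega(\log N)$, which is the claimed bound. □
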